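# Reachability with Mass-Interpreted Schedulers and Chance-Interpreted Transitions Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov decision processes (MDPs) admit several semantics, depending on whether a probability is read as a coin toss or as a division of mass. In the (MS,CT) semantics of Tsai, Phalakarn, Akshay and Hasuo, the scheduler divides mass among actions and each part then moves at random. They proved that threshold reachability in this semantics is #P-hard, and left its decidability unsettled. We show that it is $\Sigma^1_1$-complete for semialgebraic targets. Hardness needs only two actions and a target asking for a fixed fraction of the mass, strictly between 0 and 1, in one absorbing state. It holds for a fixed MDP with a single probabilistic transition, with the initial distribution as input. For probability thresholds strictly between 0 and 1, it also holds from a single initial state, with the MDP as input. With one action and finitely generated monotone targets, the problem is PSPACE-complete. Finally, for such targets and arbitrarily many actions, it is undecidable even when the scheduler is fixed to be uniform.

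## 1 Introduction

**MDPs and Divisible Mass** An MDP is conventionally run with one token, which moves according to random choices of the scheduler and of the transitions [4]. It can also be run as a deterministic transformer of distributions [13]. Tsai et al. [18] place both views in one framework. Scheduler probabilities and transition probabilities each receive a *chance* (C) or a *mass* (M) interpretation, which yields four semantics. This paper concerns (MS,CT), where the scheduler splits mass and the transitions toss coins.

**Reachability under the (MS,CT) Semantics** The *threshold reachability problem* asks whether some scheduler reaches a target set of distributions with probability at least $\xi$. Tsai et al. show that it is undecidable under (CS,MT). For (MS,CT) they prove #P-hardness, using a single action, and give a sound template-based algorithm. They also prove Positivity-hardness when the scheduler is part of the input. We know of no stronger lower bound for either (MS,CT) problem.

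**Example** A gambler can bet once on three independent games. Each returns the stake with probability $0.9$ and otherwise destroys it. The aim is to retain two thirds of the fund. A single bet succeeds with probability $0.9$, whereas three equal bets succeed with probability $0.972$. Every other division is worse. So even a simple lower bound on the final mass can force an exact split. We show that it can force an unbounded sequence of exact splits, and that these can carry out a computation.

**Contributions** Table 1 gives an overview. Let $H_\theta$ be the target "at least mass $\theta$ is in the absorbing state $\mathsf{goal}$".

*Table 1. Reachability under (MS,CT). Targets are semialgebraic in the first three rows, and finitely generated monotone in the last two.*

| Problem | Tsai et al. [18] | This paper |
|---|---|---|
| some scheduler achieves $\ge\xi$ | #P-hard | $\Sigma^1_1$-complete |
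| the supremum is $\ge\xi$ | | $\Pi^0_2$-complete |
| some scheduler achieves $>\xi$ | | $\Sigma^0_1$-complete |
| one action | #P-hard | PSPACE-complete |
| explicit scheduler | Positivity-hard | undecidable |

1. Threshold reachability is $\Sigma^1_1$-complete, already for two actions and the target $H_\theta$, for any fixed rational $\theta\in(0,1)$ (Thm. 10). Under the other three semantics it is recursively enumerable, so (MS,CT) is strictly the hardest of the four (Cor. 12).
2. We classify the supremum and strict variants. The optimal probability cannot be approximated to any additive error below $1/4$ (Thm. 11).
3. The restrictions are tight. Reaching $H_\theta$ is decidable with one action, with no probabilistic transition, with pure schedulers, or with $\theta=1$ (Prop. 13). With one action and finitely generated monotone targets, the problem is PSPACE-complete (Thm. 14).
4. The explicit-scheduler problem is undecidable for the constant uniform scheduler and finitely generated upward-closed targets (Thm. 15).

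**Related Work** Hardness for distribution transformers usually comes from linear recurrences [2] or probabilistic automata [13, 17]. Both rely on transitions that divide mass in prescribed ratios. Under (MS,CT) only the scheduler divides mass, and it is free to choose the ratios. Forcing those ratios is our main task. Synchronizing MDPs [9] and random populations [8] ask to gather all, or almost all, of the mass, and have decidable problems. High undecidability for finite MDPs is known for nested branching-time objectives [7].

Several of our ingredients are standard. Recurrence of nondeterministic machines is the usual source of $\Sigma^1_1$-hardness [3, 11]. Encoding integer matrices in stochastic ones goes back to Turakainen [19]. Random transitions are used to check a controller's claims in, for example, [1]. Turning recurrence into reachability by a coin toss at each visit appears in [10].

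## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathcal D(X)$ for the distributions on a finite set $X$, and $|x\rangle$ for the Dirac distribution at $x$. All numerical inputs are rational. We set $2^{-\infty}=0$. For the arithmetical and analytical hierarchies see [16]; completeness there refers to computable many-one reductions.

**The (MS,CT) Semantics** An MDP $\mathcal M=(Q,\mathsf{Act},\delta)$ has finite sets of states and actions and a function $\delta\colon Q\times\mathsf{Act}\to\mathcal D(Q)$. A pair $(q,a)$ is a *probabilistic transition* if $\delta(q,a)$ is not Dirac. A *configuration* is an element of $\mathcal D(Q)$. A *scheduler* is a function $\sigma\colon\mathcal D(Q)^+\to\mathcal D(\mathsf{Act})$. It is *pure* if its values are Dirac, and *memoryless* if it depends only on the last configuration.

We use the concrete transition rule of [18, Sec. 4.1]. Suppose the scheduler chooses $s\in\mathcal D(\mathsf{Act})$ in configuration $d$. A successor $f(q,a)$ is drawn from $\delta(q,a)$, independently for each pair $(q,a)$ and at each step. The next configuration is
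$$d'=\sum_{q,a}d(q)\,s(a)\,|f(q,a)\rangle .$$
We write $P_\sigma(d_0,H)$ for the probability that the play from $d_0$ visits $H\subseteq\mathcal D(Q)$.

**Target Sets** A target is *semialgebraic* if it is given by a Boolean combination of polynomial inequalities. It is *finitely generated upward-closed* if it consists of the configurations that dominate, coordinatewise, one of finitely many given vectors. *Finitely generated monotone* sets are these and their downward-closed duals. For an absorbing state $\mathsf{goal}$, we put
$$H_\theta=\{d\mid d(\mathsf{goal})\ge\theta\}.$$
This set has the single generator $\theta|\mathsf{goal}\rangle$.

**Problem 1 (reachability problems).** Given $\mathcal M$, $d_0$, a semialgebraic $H$ and $\xi\in[0,1]$:

- the *threshold problem* asks whether $P_\sigma(d_0,H)\ge\xi$ for some $\sigma$;
- the *strict problem* asks whether $P_\sigma(d_0,H)>\xi$ for some $\sigma$;
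- the *value problem* asks whether the *value* $\sup_\sigma P_\sigma(d_0,H)$ is at least $\xi$.

**Counter Machines** A *counter machine* is a finite directed graph without parallel edges, with an initial location and integer counters $z_1,\dots,z_r$. Each edge increments a counter, decrements a counter, asserts that a counter is zero, or does nothing. A distinguished edge $\star$, the *signal*, does nothing. It is the only edge into its target, and that target is not the initial location. A *run on input $n$* is a finite or infinite path from the initial location, started with $z_1=n$ and the other counters zero, on which all assertions hold.

These machines simulate nondeterministic Minsky machines [14]. To check $z\ge0$, move units from $z$ to an auxiliary counter $z'$ that is initially zero, assert $z=0$, move units back, and assert $z'=0$. To check $z>0$, do this between a decrement and an increment. Parallel edges are removed by subdivision.

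## 3 A Framework for Verifying Mixed Words

Our reduction has two parts. First, a deterministic automaton checks that a sequence of mixed letters encodes a run. Second, one probabilistic transition makes the scheduler submit to this check. All proofs are in Appendix A.

### 3.1 Verifiers

**Definition 2 (verifier).** A *verifier* consists of a complete deterministic automaton with state set $X$ and alphabet $\Gamma$, a letter $\star\in\Gamma$, a rational $x_0\in\mathcal D(X)$, and *tests* $S_1,\dots,S_K\subseteq X$ with $K\geq1$.

A *mixed word* is a finite or infinite sequence over $\mathcal D(\Gamma)$. For $w=s_1\cdots s_n$, let $x_w$ be the distribution of the state reached when the initial state and the letters are drawn independently from $x_0,s_1,\dots,s_n$. The word $w$ *passes* $S_k$ if $x_w(S_k)\ge1/2$. It is *accepted* if it passes every test. We require:

> **(V)** If $w$ is accepted, then every letter of $w$ gives $\star$ weight $0$ or $1$, and the accepted prefixes of $w$ are exactly those ending in $|\star\rangle$.

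The *score* of a mixed word is its number of accepted prefixes. The verifier has *error* $\kappa<1$ if every finite word that is not accepted passes at most $\kappa K$ tests.

Every verifier has error $1-1/K$. By (V), the empty word is never accepted.

**Proposition 3 (verifying runs).** *Given a counter machine and a rational $\kappa\in(1/2,1)$, one can compute verifiers $V_n$, $n\in\mathbb N$, with error $\kappa$ that differ only in their initial distributions and have the following property. For each $N\in\mathbb N\cup\{\infty\}$, some mixed word has score $N$ in $V_n$ if and only if some run on input $n$ has exactly $N$ signals.*

The key step is to force arbitrarily many splits $(p_i,1-p_i)$ to be fair, using finitely many linear equations. A deterministic automaton can maintain the three products
$$u=\prod_i p_i,\qquad v=\prod_i(1-p_i),\qquad \chi=\prod_i\bigl(p_i\zeta+(1-p_i)\zeta^{-1}\bigr),\quad\text{where }\zeta=e^{\pi\sqrt{-1}/3}.\tag{1}$$
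The equations $\chi=u=v$ hold exactly when every $p_i$ is $1/2$. Thus one unfair split, however slight, can never be repaired.

**Lemma 4 (Dirac initial distribution).** *From a verifier $V$ one can compute a verifier with a Dirac initial distribution that has a word of infinite score if and only if $V$ has one.*

### 3.2 From Verifiers to MDPs

**Definition 5 (the MDP $\mathcal M(V,\xi)$).** Let $V$ be a verifier, let $\xi\in(0,1]$, and put $S_0=\emptyset$. The states of $\mathcal M(V,\xi)$ are those of $X$, the *control states* $c,t_0,\dots,t_K$, and absorbing states $\mathsf{goal},\mathsf{sink}$. The actions are the letters of $\Gamma$ and $\mathsf{check}_0,\dots,\mathsf{check}_K$.

- On $X$, letters act as in the automaton. The action $\mathsf{check}_k$ sends the states of $S_k$ to $\mathsf{goal}$.
- Letters other than $\star$ fix $c$, and
$$\delta(c,\star)=\tfrac12|c\rangle+\tfrac{1-\xi}2|t_0\rangle+\tfrac{\xi}{2K}\sum_{k=1}^K|t_k\rangle .$$
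- The action $\mathsf{check}_k$ sends $t_k$ to $\mathsf{goal}$.
- All remaining transitions lead to $\mathsf{sink}$.

The initial configuration is $d_V=\frac23|c\rangle+\frac13x_0$.

Each $\star$ offers, with probability $1/2$, a randomly chosen test. The control mass is too large to be spent on two attempts, so the scheduler must pass the test it draws.

**Proposition 6 (scores and probabilities).** *Let $V$ have error $\kappa$. The following hold in $\mathcal M(V,\xi)$.*

1. *If some mixed word has score $N$, then $P_\sigma(d_V,H_{5/6})\ge\xi(1-2^{-N})$ for some $\sigma$.*
2. *For every $\sigma$ there is a mixed word whose score $N$ satisfies $P_\sigma(d_V,H_{5/6})\le\xi\bigl(1-(1-\kappa)2^{-N}\bigr)$.*

**Lemma 7 (two actions).** *Let $\mathcal M$ have an absorbing state $\mathsf{goal}$ and at least two actions, and let all its probabilistic transitions use the same action. One can compute a two-action MDP that contains the states of $\mathcal M$, keeps $\mathsf{goal}$ absorbing, and has the same number of probabilistic transitions. For all $d_0\in\mathcal D(Q)$ and $\theta$, the two MDPs achieve the same set of probabilities $P_\sigma(d_0,H_\theta)$.*

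## 4 Complexity under the (MS,CT) Semantics

We begin with two facts that hold for all instances.

**Proposition 8 (upper bounds).** *The threshold, value and strict problems are in $\Sigma^1_1$, $\Pi^0_2$ and $\Sigma^0_1$, respectively.*

**Lemma 9 (memory is unnecessary).** *For every $d_0$, $H$ and $\sigma$, some memoryless $\sigma'$ has $P_{\sigma'}(d_0,H)\ge P_\sigma(d_0,H)$.*

The results on Problem 1 therefore also hold for memoryless schedulers.

### 4.1 Complexity with Two Actions

**Theorem 10 (high undecidability).** *The threshold problem is $\Sigma^1_1$-complete. For every fixed rational $\theta\in(0,1)$, it is $\Sigma^1_1$-hard for two-action MDPs and the target $H_\theta$ in each of the following settings.*

**(a)** *The threshold is any fixed rational $\xi\in(0,1]$, the MDP is a suitable fixed one with a single probabilistic transition, and only $d_0$ is input.*

**(b)** *The threshold is any fixed rational $\xi\in(0,1)$, the configuration $d_0$ is Dirac, and the MDP is input.*

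Part (a) follows from Prop. 6, since probability $\xi$ is attained exactly when some word has infinite score. For part (b), a betting round like the one in Sec. 1 forces the scheduler to build the required initial configuration. With the inputs of (b), the (CS,CT) problem is solvable in polynomial time [18].

**Theorem 11 (value and strict problems).** *Fix a rational $\theta\in(0,1)$. Each of the following holds for the target $H_\theta$ and a suitable fixed two-action MDP with a single probabilistic transition, with $d_0$ as input.*

1. *For any fixed rational $\xi\in(0,1]$, the value problem is $\Pi^0_2$-complete.*
2. *For any fixed rational $\xi\in(0,1)$, the strict problem is $\Sigma^0_1$-complete.*
3. *For any fixed $\varepsilon<1/4$, no algorithm computes the value to additive error $\varepsilon$.*

**Corollary 12 (separation of the semantics).** *For semialgebraic targets, the threshold problem under each of (CS,CT), (CS,MT) and (MS,MT) is in $\Sigma^0_1$. The (MS,CT) problem is not computably reducible to any of them. Neither its positive nor its negative instances have a sound and complete system of finite, effectively checkable certificates.*

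In particular, no effectively checkable family of templates makes the algorithm of [18, Sec. 5.1] complete.

### 4.2 Decidable Cases

**Proposition 13 (pure schedulers).** *For semialgebraic targets, the best probability over pure schedulers is attained, rational and computable. It is the best probability over all schedulers if there is only one action, if the target is $H_1$, or if the target is $H_\theta$ and there is no probabilistic transition.*

**Theorem 14 (one action).** *For one-action MDPs and finitely generated monotone targets, the threshold problem is PSPACE-complete. Hardness holds for upward-closed targets and $\xi=1$.*

Our hardness proof uses polynomially many generators, whereas the #P-hardness proof of [18] uses a singleton target. We do not determine the exact complexity of one-action singleton instances.

### 4.3 Complexity with an Explicit Scheduler

**Theorem 15 (undecidability for the uniform scheduler).** *Let $\sigma$ always choose the uniform distribution on $\mathsf{Act}$. Given an MDP, a Dirac $d_0$ and a finitely generated upward-closed $H$, it is undecidable whether $P_\sigma(d_0,H)=1$.*

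## 5 Conclusion

We have determined the degree of threshold reachability under the (MS,CT) semantics. It is $\Sigma^1_1$-complete with two actions, and decidable with one. Two questions about the targets $H_\theta$ remain. Our results do not cover a Dirac initial configuration together with $\xi=1$. They also rely on exact comparison of masses, and do not exclude approximation algorithms that allow a tolerance in $\theta$.

## A Omitted Proofs

We use the following fact twice. Let $R\ge2$ be even.

> **(U)** A distribution on $[R]$ that gives weight $1/2$ to every subset of size $R/2$ is uniform.

To see this, compare two such subsets that differ by exchanging one element.

### Proof of Prop. 3

*Linearization.* Along a path of the machine, consider the row vector
$$y=(1,z_1,\dots,z_r,z_1^2,\dots,z_r^2,e)\in\mathbb Z^D,\qquad D=2r+2 .$$
Initially $e=0$. An assertion $z_i=0$ is not enforced, but adds $z_i^2$ to $e$. Since $(z\pm1)^2=z^2\pm2z+1$, each edge $\tau$ multiplies $y$ by an integer matrix $A_\tau$, and $A_\star$ is the identity. A finite path from the initial location is a run exactly when its final $e$ is zero.

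Choose an even $R\ge2$ with $\sum_j|A_\tau(i,j)|\le R$ for all $\tau,i$. The alphabet consists of $\star$ and the pairs $(\tau,l)$ with $\tau\ne\star$ and $l\in[R]$. The *code* of $\star$ is $|\star\rangle$. The code of another edge $\tau$ is the uniform distribution on $\{\tau\}\times[R]$. Paths are coded edge by edge.

We build a disjoint union of deterministic automata, each holding a fixed positive rational share of the mass. For each we impose equations on its normalized distribution after a mixed word $s_1\cdots s_m$.

*Paths.* The first automaton has the locations and an absorbing error state, and starts at the initial location. A letter of $\tau$ sends the source of $\tau$ to its target, and all other states to the error state. We require all its mass to end at the target of $\star$.

If this holds, every word in $\operatorname{supp}s_1\times\dots\times\operatorname{supp}s_m$ spells a path from the initial location that ends with $\star$. Varying one position shows that all edges occurring in $s_i$ have the same source and the same target. There are no parallel edges, so $s_i$ uses only one edge $\tau_i$. Hence the equation holds exactly when there is such a path $\tau_1\cdots\tau_m$ with each $s_i$ supported on the letters of $\tau_i$. Assume this from now on.

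*Fairness.* For each $B\subseteq[R]$ of size $R/2$ we add three automata, on which $\star$ acts as the identity. Let $J=\{i\mid\tau_i\ne\star\}$, and let $p_i=s_i(\{\tau_i\}\times B)$ for $i\in J$.

The first automaton remains in its initial state until it reads some $(\tau,l)$ with $l\notin B$, and then enters an absorbing state. The second does the same for $l\in B$. The masses left in their initial states are the products $u$ and $v$ of (1), taken over $J$.

The third has state set $\mathbb Z/6\mathbb Z$ and starts at $0$. It adds $1$ if $l\in B$ and subtracts $1$ otherwise. Its distribution $x$ satisfies $\sum_jx(j)\zeta^j=\chi$.

We require $\chi=u=v$. These are rational linear equations, because $\operatorname{Re}\zeta^j\in\mathbb Q$ and $\operatorname{Im}\zeta^j\in\sqrt3\,\mathbb Q$. Each factor of $\chi$ has real part $1/2$, so the equations imply
$$4^{-|J|}\le|\chi|^2=uv=\prod_{i\in J}p_i(1-p_i)\le4^{-|J|}.$$
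Thus every $p_i$ is $1/2$. Conversely, if every $p_i$ is $1/2$, then $\chi=u=v=2^{-|J|}$. By (U), the equations for all $B$ hold exactly when each $s_i$ is the code of $\tau_i$. Assume this too.

*Assertions.* The last automaton has states $0,\pm1,\dots,\pm D$. The state $0$ is absorbing and $\star$ acts as the identity. For $\tau\ne\star$ and $i,j\in[D]$, exactly $|A_\tau(i,j)|$ of the letters of $\tau$ send $i$ to $\operatorname{sgn}(A_\tau(i,j))\,j$. The remaining letters of $\tau$ send $i$ to $0$. A letter that sends $i$ to $j'$ sends $-i$ to $-j'$.

The code of $\tau\neq\star$ then multiplies the vector $(x(i)-x(-i))_{i\in[D]}$ by $A_\tau/R$. The initial vector $y$ for input $n$ is nonnegative and nonzero. Normalize it and use it as the initial distribution on $[D]$. Then the equation $x(D)=x(-D)$ holds at the end exactly when $e=0$.

Altogether, the equations hold exactly on the codes of finite runs ending with $\star$. Only the initial distribution depends on $n$.

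*Tests.* Let $Y$ be the state set constructed so far. Since total mass is one, we can write the equations as $\varphi_1=\dots=\varphi_b=0$, where the $\varphi_j$ are linear forms on $\mathbb R^Y$ with integer coefficients. Choose $L$ with $L+b-1\le2\kappa L$, and put
$$\psi_i=\sum_{j=1}^b i^{\,j-1}\varphi_j\qquad(i\in[L]).$$
Let $C\ge1$ be an integer bounding the absolute values of all coefficients $\psi_i(q)$, $q\in Y$. Put $X=Y\times[2C]$, where the second coordinate is initially uniform and independent of the first, and never changes. The $2L$ tests are the sets
$$\{(q,l)\mid l\le C+\psi_i(q)\}$$
and their complements. The $i$-th set has mass $\frac12+\psi_i/(2C)$. So both tests of the $i$-th pair are passed if $\psi_i=0$, and exactly one is passed otherwise.

If all $\varphi_j$ vanish, all tests are passed. Otherwise $\psi_i$ is a nonzero polynomial in $i$ of degree below $b$, so at most $L+b-1\le2\kappa L$ tests are passed. The accepted words are therefore precisely the codes of finite runs ending with $\star$. This gives (V) and the error bound. Coding is injective and prefixes of runs are runs, so the statement about scores follows, including for $N=\infty$. ∎

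### Proof of Lem. 4

Choose an even $R$ and a map $g\colon[R]\to X$ that carries the uniform distribution to $x_0$. Add letters $\mathsf{load}_1,\dots,\mathsf{load}_R$. The new states are an initial state $x_{\rm in}$, the pairs in $[R]\times X$, and an error state.

The letter $\mathsf{load}_l$ sends $x_{\rm in}$ to $(l,g(l))$. Old letters act on the second coordinate of a pair. All other transitions go to the error state. The tests are $[R]\times S_k$ for $k\in[K]$, and $B\times X$ for all $B\subseteq[R]$ of size $R/2$.

Passing the tests for $B$ and its complement forces all mass into $[R]\times X$. So in an accepted word the first letter is supported on the new letters, and all later letters on $\Gamma$. By (U), the first letter is uniform. The accepted words are thus exactly this uniform letter followed by a word accepted by $V$. Property (V) and the existence of a word of infinite score are preserved. ∎

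### Proof of Prop. 6

*Part 1.* Play the given word until the control mass moves to some $t_k$, and then play $\mathsf{check}_k$. By (V), the first $N$ letters that give $\star$ positive weight equal $|\star\rangle$ and end accepted prefixes. With probability $\xi(1-2^{-N})$, the control mass moves at one of these letters to some $t_k$ with $k\ge1$. The check then delivers at least $\frac23+\frac13\cdot\frac12=\frac56$.

*Part 2.* Fix $\sigma$. Let $s_1,s_2,\dots$ be the mixed actions and $d_0,d_1,\dots$ the configurations of a play. The only randomness is the independent *toss* $f(c,\star)$ at each step. The action $s_n$ depends only on the first $n-1$ tosses.

Put $\lambda_n=\prod_{i\le n}s_i(\Gamma)$. While $\lambda_n>0$, let $\hat s_n$ be $s_n$ conditioned on $\Gamma$, and let $w_n=\hat s_1\cdots\hat s_n$. Checks remove all the mass on which they act from $X$ and from the control states. Hence:

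- the restriction of $d_n$ to $X$ is $\frac13\lambda_nx_{w_n}$, or zero if $\lambda_n=0$;
- the control states hold at most $\frac23\lambda_n$.

Let $y_n$ be the total mass on $t_0,\dots,t_K$. If the $n$-th toss is $c$, then $y_n=0$. If it is $t_k$, then $y_n=d_{n-1}(c)s_n(\star)$, and all this mass lies on $t_k$. Define
$$T=\min\{n\mid\lambda_n>0\text{ and }y_n\ge\lambda_n/2\},$$
with $T=\infty$ if there is no such $n$.

*The target is not reached up to time $T$.* For $n<T$, step $n+1$ adds to $\mathsf{goal}$ at most
$$\bigl(1-s_{n+1}(\Gamma)\bigr)\bigl(y_n+\tfrac13\lambda_n\bigr)\le\tfrac56(\lambda_n-\lambda_{n+1}).$$
This inequality is strict whenever $\lambda_{n+1}<\lambda_n$. Summing gives, for finite $n\le T$,
$$d_n(\mathsf{goal})\le\tfrac56(1-\lambda_n),\tag{2}$$
strictly so if $\lambda_n<1$. In particular $d_n(\mathsf{goal})<5/6$.

*Failing the test at time $T$ is fatal.* Suppose $T<\infty$, the $T$-th toss is $t_k$, and $x_{w_T}(S_k)<1/2$. Consider the mass outside $\{\mathsf{goal},\mathsf{sink}\}$ at time $T$, which is at most $\lambda_T$. The action $\mathsf{check}_k$ would keep out of $\mathsf{sink}$ only
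$$y_T+\tfrac13\lambda_Tx_{w_T}(S_k)<\tfrac23\lambda_T+\tfrac16\lambda_T=\tfrac56\lambda_T$$
of it. Any other action sends $t_k$ to $\mathsf{sink}$, and keeps at most $\lambda_T-y_T\le\lambda_T/2$. Every mixture therefore keeps less than $\frac56\lambda_T$. By (2), the total mass outside $\mathsf{sink}$ at time $T+1$ is below $5/6$, so the target is never reached.

*The test is random.* Condition on the first $n-1$ tosses and on $T=n$. Then $w_n$ is determined, and the only condition on the $n$-th toss is that it differs from $c$. So it is $t_0$ with probability $1-\xi$, and each other $t_k$ with probability $\xi/K$. Let $G$ be the event that $T<\infty$ and $w_T$ is accepted. Since $S_0$ is never passed,
$$P_\sigma(d_V,H_{5/6})\le\xi\Pr(G)+\kappa\xi\,(1-\Pr(G)).\tag{3}$$

*Bounding $\Pr(G)$.* Consider the reference play in which every toss is $c$. Let $\alpha$ be the sequence of its letters $\hat s_n$, continued while $\lambda_n>0$. Let $N$ be the score of $\alpha$.

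Take a play in $G$ with $T=n$. By (V), $\hat s_i(\star)\in\{0,1\}$ for all $i\le n$. We show by induction on $i<n$ that $d_i(c)=\frac23\lambda_i$ and that $d_0,\dots,d_i$ agree with the reference play. If $\hat s_i(\star)=0$, the $i$-th toss moves no mass, and both claims persist. If $\hat s_i(\star)=1$, a toss other than $c$ would give $y_i=\frac23\lambda_i>0$, and hence $T\le i$. So that toss is $c$, and again both claims persist.

It follows that $w_n$ is an accepted prefix of $\alpha$, say the $j$-th. By (V), this prefix contains exactly $j$ letters $|\star\rangle$, at positions determined by $\alpha$. The tosses at the first $j-1$ of these positions were $c$, and the toss at the last was not. That event has probability $2^{-j}$. Summing over $1\le j\le N$ gives $\Pr(G)\le1-2^{-N}$. Substituting in (3) completes the proof. ∎

### Proof of Lem. 7

Let the actions be $a_1,\dots,a_m$, where only $a_m$ has probabilistic transitions. For $i<m$, write $qa_i$ for the successor of $q$. Introduce

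- *undecided* states $[q,i]$ for $q\ne\mathsf{goal}$ and $1\le i<m$, with $[q,1]=q$;
- *waiting* states $\langle q,i\rangle$ for all $q$ and $2\le i\le m$, with $\langle q,m\rangle=q$.

Action $a$ sends $[q,i]$ to $\langle qa_i,i+1\rangle$. Action $b$ sends $[q,i]$ to $[q,i+1]$ if $i<m-1$, and applies $\delta(q,a_m)$ if $i=m-1$. For $i<m$, both actions send $\langle q,i\rangle$ to $\langle q,i+1\rangle$. The state $\mathsf{goal}$ stays absorbing.

Divide time into blocks of $m-1$ steps. Let $p_i$ be the weight of $a$ at step $i$ of a block. The block has exactly the effect of the mixed action
$$s(a_i)=p_i\prod_{l<i}(1-p_l)\quad(i<m),\qquad s(a_m)=\prod_{l<m}(1-p_l).$$
Every $s\in\mathcal D(\mathsf{Act})$ has this form. No mass moves randomly before the last step of a block, so all the $p_i$ are determined by the history at its start. Schedulers thus translate in both directions, preserving the law of the configurations at block boundaries. The mass at $\mathsf{goal}$ changes only at those boundaries. ∎

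### Proof of Prop. 8

Let $F=Q^{Q\times\mathsf{Act}}$ be the finite set of outcomes of one step. Describe a scheduler by a family $(s_u)_{u\in F^*}$ in $\mathcal D(\mathsf{Act})$. The configuration after $u$ is a rational polynomial in the vectors attached to the proper prefixes of $u$. A family comes from a scheduler exactly when $s_u=s_{u'}$ whenever $u$ and $u'$ produce the same sequence of configurations.

Let $P_n$ be the probability of visiting $H$ within $n$ steps. It is a sum of fixed rational probabilities over those $u\in F^n$ along which $H$ is visited. Hence, for rational $\xi'$, the condition $P_n>\xi'$ is an effectively given semialgebraic condition on finitely many $s_u$.

Code the entire family by one function $\mathbb N\to\mathbb N$, using rapidly converging rational sequences. Polynomial equalities and inequalities are arithmetical in this code. So are the validity of the family and the condition $\forall k\ge1\,\exists n\colon P_n>\xi-1/k$. The threshold problem is therefore in $\Sigma^1_1$.

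For fixed $n$, the existence of a scheduler with $P_n>\xi$ is a first-order sentence over the reals, and so is decidable. This puts the strict problem in $\Sigma^0_1$. The value is at least $\xi$ exactly when it exceeds $\xi-1/k$ for every $k\ge1$, which is a $\Pi^0_2$ condition. ∎

### Proof of Lem. 9

We use Ornstein's results [15, Thm. B and Prop. B]; see also [12]. In a countable MDP with a reachability objective, $\varepsilon$-optimal memoryless deterministic strategies exist for every $\varepsilon>0$. If an optimal strategy exists, it too can be chosen memoryless deterministic.

Form a conventional countable MDP whose states are the configurations reached with positive probability under $\sigma$. Its actions at $d$ are the mixed actions that $\sigma$ uses on positive-probability histories ending in $d$. Then $\sigma$ is a strategy of this MDP. If it is optimal, use the second result. Otherwise use the first with $\varepsilon$ small enough. Extend the resulting memoryless scheduler arbitrarily to the other configurations. ∎

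### Proof of Thm. 10

Membership is Prop. 8. For hardness, take a $\Sigma^1_1$-complete set in Kleene normal form [16],
$$A=\{n\mid\exists g\colon\mathbb N\to\mathbb N\ \ \forall k\ \ \mathcal R(n,g(0),\dots,g(k-1))\},$$
where $\mathcal R$ is decidable. Consider a counter machine that stores a finite sequence, initially empty. It repeatedly checks $\mathcal R$, blocks if the check fails, signals, and appends a guessed number. It has a run on $n$ with infinitely many signals exactly when $n\in A$. By Prop. 3, this holds exactly when $V_n$ has a word of infinite score.

*Part (a).* By Prop. 6, probability at least $\xi$ can be achieved for $H_{5/6}$ from $d_{V_n}$ exactly when $n\in A$. The MDP $\mathcal M(V_n,\xi)$ does not depend on $n$ and has one probabilistic transition. To replace $5/6$ by $\theta$, let $\mu=\min(\theta,1-\theta)$ and start from
$$\mu\,d_{V_n}+\bigl(\theta-\tfrac56\mu\bigr)|\mathsf{goal}\rangle+\bigl(1-\theta-\tfrac16\mu\bigr)|\mathsf{sink}\rangle.\tag{4}$$
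The dynamics are linear for each outcome, and the added mass never moves. So reaching $H_\theta$ from (4) is equivalent to reaching $H_{5/6}$ from $d_{V_n}$. Now apply Lem. 7.

*Part (b).* Write $\theta=(l-h)/l$ with integers $h\ge1$ and $l-h\ge5$. Put $\varepsilon=4^{-l}$. By Lem. 4, we can compute a verifier $V$ with initial distribution $|x_{\rm in}\rangle$ that has a word of infinite score exactly when $n\in A$. Repeating its tests, we may assume $K\ge l$. We extend $\mathcal M(V,1)$, after recording one of its properties.

> **(W)** Suppose $n\in A$. From masses $u,v,g$ on $c,x_{\rm in},\mathsf{goal}$, with the rest in $\mathsf{sink}$, some scheduler almost surely brings the mass at $\mathsf{goal}$ to at least $g+u+v/2$.

For $u>0$, use the scheduler of Prop. 6(1). For $u=0$, play an accepted word and then $\mathsf{check}_1$.

*The betting round.* Add states $\iota,o_1,\dots,o_l$. For $i\in[l]$, the action $\mathsf{check}_i$ sends $\iota$ to $o_i$, and
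$$\delta(o_i,\star)=\varepsilon|\mathsf{sink}\rangle+\varepsilon|q_i\rangle+(1-2\varepsilon)|\mathsf{goal}\rangle .$$
Here $q_1=\dots=q_4=c$, $q_5=q_6=x_{\rm in}$, and $q_i=\mathsf{goal}$ for $i>6$. All other actions at the new states lead to $\mathsf{sink}$.

Start with some mass at $\iota$ and the rest in $\mathsf{sink}$. In the second step, *stakes* $m_1,\dots,m_l$ chosen by the scheduler are tossed independently from $o_1,\dots,o_l$. They satisfy $\sum_i m_i\le1$, and all other mass is in $\mathsf{sink}$ after this step.

Suppose the stakes are not all $1/l$. Then the $l-h$ smallest have total less than $\theta$. With probability $\varepsilon^h$ the other $h$ stakes all go to $\mathsf{sink}$. So the success probability is at most $1-\varepsilon^h$.

Suppose instead that all stakes are $1/l$. For an outcome $\omega$ of the tosses, define $\beta(\omega)$ as follows.

- If more than $h$ stakes go to $\mathsf{sink}$, put $\beta(\omega)=0$.
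- If fewer than $h$ do, put $\beta(\omega)=1$.
- If exactly $h$ do, let $\beta(\omega)$ be the best probability of bringing all remaining mass to $\mathsf{goal}$. Apply Prop. 13 to $H_1$ and the normalized remaining mass: this probability is attained, rational and computable.

In each case $\beta(\omega)$ bounds the conditional success probability. Let $\xi^*$ be the expectation of $\beta$. It is a computable rational, and $\xi^*<1$ because all stakes may go to $\mathsf{sink}$. If at least $l-h$ stakes go directly to $\mathsf{goal}$, then $\beta=1$. Therefore
$$1-\xi^*\le2^l(2\varepsilon)^{h+1}<\varepsilon^h,$$
where we used $l+h+1<2l$. Consequently, achieving at least $\xi^*$ requires all stakes to be $1/l$, and requires achieving $\beta(\omega)$ after every possible outcome $\omega$.

*Probability $\xi^*$ is achievable from $|\iota\rangle$ if and only if $n\in A$.* Let $n\in A$, and use equal stakes. If fewer than $h$ go to $\mathsf{sink}$, at least $\theta+1/l$ remains, of which at most $2/l$ lies on $x_{\rm in}$. By (W), the target can then be reached almost surely. In the other two cases $\beta(\omega)$ is attained by definition.

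Conversely, suppose that $\xi^*$ is achieved. Consider an outcome in which stakes $1,\dots,6$ go to their states $q_i$, another $h-1$ go to $\mathsf{sink}$, and the rest go to $\mathsf{goal}$. It has positive probability and $\beta=1$. It produces the configuration (4), with $d_V$ in place of $d_{V_n}$ and $\mu=6/l$. So $H_{5/6}$ can be reached almost surely from $d_V$. By Prop. 6(2), $n\in A$.

*Fixing the threshold.* Add an initial state $\iota'$, at which all actions other than $\star$ lead to $\mathsf{sink}$.

- If $\xi\le\xi^*$, let $\star$ lead to $\iota$ with probability $\xi/\xi^*$, and otherwise to $\mathsf{sink}$.
- If $\xi>\xi^*$, let $\star$ lead to $\iota$ with probability $(1-\xi)/(1-\xi^*)$, and otherwise to $\mathsf{goal}$.

Achieving $\xi$ requires conditional probability at least $\xi^*$ when this toss yields $\iota$. By the analysis of the stakes, no mass may be discarded at $\iota'$, and $n\in A$. Conversely, if $n\in A$, playing $|\star\rangle$ and then the scheduler above achieves $\xi$. All probabilistic transitions use $\star$, so Lem. 7 finishes the proof. ∎

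### Proof of Thm. 11

The upper bounds are in Prop. 8. For the lower bounds, we apply Props. 3 and 6 to other fixed machines, and then use (4) and Lem. 7 as before.

For item 1, take a machine that enumerates the $n$-th recursively enumerable set and signals at each new element. If the set is infinite, the value in $\mathcal M(V_n,\xi)$ is $\xi$. If it has $N<\infty$ elements, the value is at most $\xi(1-(1-\kappa)2^{-N})<\xi$. Infinitude of this set is $\Pi^0_2$-complete [16].

For the other items, take a machine that simulates the $n$-th Turing machine on empty input, and signals forever once it halts. In $\mathcal M(V_n,\xi')$, probability $\xi'$ is attained if it halts. Otherwise the value is at most $\kappa\xi'$.

For item 2, choose $\kappa=3/4$ and $\xi'=\min(1,4\xi/3)$, so that $\kappa\xi'\le\xi<\xi'$. For item 3, choose $\xi'=1$ and a rational $\kappa\in(1/2,1)$ with $1-\kappa>2\varepsilon$. An approximation to error $\varepsilon$ would then decide halting. ∎

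### Proof of Cor. 12

The case $\xi=0$ is trivial, so let $\xi>0$. Under (CS,CT), every reachable configuration is the image of $d_0$ under a map $Q\to Q$. The problem is thus one about a finite MDP, and is decidable.

Under (CS,MT), a visit to $H$ with positive probability yields a finite action word leading to $H$. A pure scheduler can follow that word with probability one. Under (MS,MT), each scheduler yields a single play, and reaching $H$ in a given number of steps is expressible over the reals. Both problems are therefore in $\Sigma^0_1$.

The remaining claims hold because neither a $\Sigma^1_1$-complete set nor its complement is arithmetical. ∎

### Proof of Prop. 13

Under pure schedulers, every reachable configuration is the image of $d_0$ under a map $Q\to Q$. These configurations form a computable finite MDP with rational probabilities. Its reachability value is attained and is computable by linear programming [4]. With one action, every scheduler is pure.

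For $H_1$ and nonempty $S\subseteq Q$, let $W_0(S)$ be $1$ if $S=\{\mathsf{goal}\}$ and $0$ otherwise. Define
$$W_{n+1}(S)=\max_a\ \mathbb E\,W_n\bigl(\{f(q,a)\mid q\in S\}\bigr).$$
This is the best $n$-step probability for pure schedulers from a configuration with support $S$. By induction, $S\subseteq S'$ implies $W_n(S)\ge W_n(S')$. If a mixed action gives $a$ positive weight, the next support contains $\{f(q,a)\mid q\in S\}$. A second induction shows that no scheduler exceeds $W_n(S)$ within $n$ steps. Letting $n\to\infty$ proves the claim.

Without probabilistic transitions, each scheduler yields a single play. The mass at $\mathsf{goal}$ after $n$ steps is affine in each of the $n$ mixed actions separately. It is therefore maximized by Dirac actions. ∎

### Proof of Thm. 14

*Membership.* We use the standard determinant method for succinct Markov chains; see, e.g., [20]. Consider the chain on $Q^Q$ that starts at the identity and moves from $g$ to $f\circ g$, where the $f(q)$ are drawn independently from $\delta(q)$. A state $g$ is a target if it maps $d_0$ into $H$. This can be checked in polynomial time.

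The probability of moving from $g$ to $g'$ is zero unless $g'$ factors through $g$. In that case it is a product of at most $|Q|$ input probabilities, one for each element of $g(Q)$. All these numbers are computable in polynomial time and have a common denominator of polynomial bit length.

The set $U$ of non-target states from which a target is reachable is recognizable in polynomial space. The reachability probabilities on $U$ are the unique solution of a linear system $(I-P_U)z=b$. After clearing denominators, Cramer's rule expresses the required probability as a ratio of determinants of integer matrices of exponential size. Their entries are computable in polynomial space.

Integer determinants, multiplication and comparison are in uniform NC [5], and hence computable in space polylogarithmic in their input size [6]. Recomputing matrix entries on demand, we can compare the ratio with $\xi$ in polynomial space.

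*Hardness.* Acceptance by deterministic linear bounded automata is PSPACE-complete. Write the computation as words $\beta^0,\beta^1,\dots\in\Lambda^m$ satisfying a local rule
$$\beta^{t+1}_i=\nu(\beta^t_{i-1},\beta^t_i,\beta^t_{i+1}),$$
with fixed symbols beyond the ends. A rejecting configuration repeats forever. Include a fresh symbol $\top\in\Lambda$, which $\nu$ returns exactly when an argument is $\top$ or carries an accepting state. If the automaton accepts, the words are eventually $\top^m$. Otherwise $\top$ never appears.

The MDP has states $(i,\gamma,\gamma')\in[m]\times\Lambda^2$. Initially there is a token of mass $1/m$ at each $(i,\beta^0_i,\beta^1_i)$. From $(i,\gamma,\gamma')$ it moves to $(i,\gamma',\gamma'')$. Here $\gamma''=\top$ if $\gamma'=\top$, and $\gamma''$ is uniform on $\Lambda$ otherwise.

Let $H$ say that, for some $i$, the second symbol of token $i$ differs from $\nu$ applied to the first symbols of tokens $i-1,i,i+1$. This set has at most $m|\Lambda|^6$ generators, each placing mass $1/m$ on at most three states.

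Exactly one play avoids $H$, namely the one spelling the true computation. If the automaton accepts, this play involves finitely many random choices and has positive probability. Otherwise it involves infinitely many uniform choices and has probability zero. So $H$ is reached with probability one exactly when the automaton does not accept. PSPACE is closed under complement. ∎

### Proof of Thm. 15

We use a theorem of Claus in the form given by Rote [17, Thm. 5 and Table 1]. Consider probabilistic automata with nine states, five letters, strictly positive rational matrices $M_1,\dots,M_5$, one initial state and one different accepting state. It is undecidable whether some word is accepted with probability greater than $1/9$.

Let $R$ be a common denominator of the matrix entries. The MDP has $R$ actions. Its states are $i\in[9]$, the pairs $(i,\tau)$ with $\tau\in[5]\cup\{\mathsf{stop}\}$, and absorbing states $\mathsf{acc},\mathsf{rej}$. It starts at the automaton's initial state.

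- From $i$, every action leads to $(i,\tau)$, with $\tau$ uniform on its six values.
- From $(i,\tau)$ with $\tau\in[5]$, exactly $R\,M_\tau(i,j)$ actions lead deterministically to $j$.
- From $(i,\mathsf{stop})$, every action leads to $\mathsf{acc}$ if $i$ is accepting, and to $\mathsf{rej}$ otherwise.

Let $H$ be generated by $\frac89|\mathsf{rej}\rangle$ and by the vectors $R^{-2}\bigl(|(i,\tau)\rangle+|(j,\tau')\rangle\bigr)$ for all $i,j$ and all $\tau\ne\tau'$.

Run the uniform scheduler in rounds of two steps. Suppose a round begins in the automaton's distribution after a word $w$, as the first round does for the empty word. By positivity, every nonzero entry of that distribution is at least $1/R$. The scheduler therefore splits it into at most $9R$ nonempty parts, each of mass at least $R^{-2}$, and each part draws its own $\tau$. There are three cases.

- If two parts draw different values, $H$ is reached.
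- If all parts draw the same letter $\tau$, the next round begins in the automaton's distribution after $w\tau$.
- If all parts draw $\mathsf{stop}$, then $H$ is reached exactly when $w$ is accepted with probability at most $1/9$.

The third case has probability at least $6^{-9R}$ in each round, so almost surely the second case does not repeat forever. Moreover, every word has positive probability of being drawn unanimously and followed by a unanimous $\mathsf{stop}$. Hence $P_\sigma(d_0,H)<1$ if and only if some word is accepted with probability greater than $1/9$. ∎
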